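# Gait switching at constant speed for identical cyclic processes with counting constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Max-plus gait schedulers can settle into a new gait in two steps, but they place no limit on how long a foot stays on the ground. A robot moving at constant speed has such a limit. We consider $n\ge3$ identical legs with a minimal swing time and a finite stroke, of which at least $g$ must be on the ground. We determine exactly the speeds $v$ at which every gait can be changed into every other, allowing overlapping, multi-rate and aperiodic gaits. If $\gcd(n,g)>1$, every speed below the top speed $v_{\max}$ works. Otherwise there is a strictly smaller threshold, given by a Farey neighbor of $g/n$, above which the cyclic order of the legs can never change. Whenever switching is possible, the optimal worst-case transition takes $\Theta(v_{\max}/(v_{\max}-v))$ strides, up to one additive stride and with constants independent of $n$ and $g$. For identical processes with any number of stages, time windows, and capacities on consecutive stages, we characterize switchability and decide it in polynomial time, provided the feasible cycle times form a nonempty bounded set.

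## I. Introduction

Many systems consist of cyclic processes that must change their rhythm while they keep running. Legged locomotion is a basic example. A foot on the ground moves backwards relative to the body and eventually reaches the end of its stroke. It cannot wait for the other legs unless the whole robot slows down.

Lopes, Kersbergen, De Schutter, van den Boom and Babuška [1] describe a gait as an ordered partition of the legs and generate it with a max-plus linear system. Under a condition on the timing parameters, they prove that the steady state is unique and is reached in two steps. Their holding times are lower bounds only, so the two steps may contain long stances. Their class also excludes partially overlapping swings and legs with different cycle times. They name general cyclic systems and more general gaits as the next problems.

The sequel [2] designs transitions that minimize the variation of the stance times. Other constructions of transitions appear in [3], [4]. Upper bounds on holding times are treated by the theory of P-time event graphs, which computes cycle times for a prescribed sequence of modes [5] and decides consistency of a fixed net [6]. Nilsson and Ozay [7] synthesize trajectories for identical systems with counting constraints by integer programming. To our knowledge, none of these works determines the speeds at which all gaits are mutually reachable, or the time that a transition must take.

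This paper makes three contributions. The first two concern $n\ge3$ identical legs with a minimal swing time, a maximal stance time, and at least $g$ feet on the ground.

1. We find the exact range of speeds at which every gait can be changed into every other (Theorem 2). It is also the range in which a periodic gait with unequal step frequencies exists. The gaits excluded in [1] therefore decide whether switching is possible.
2. We determine the worst-case transition time up to absolute constants, over all controllers (Theorem 3). It is governed by the speed reserve $1-v/v_{\max}$ and not by the number of legs.
3. For identical processes with any number of stages and a nonempty bounded range of cycle times, we show that switchability is equivalent to a positive reserve together with the feasibility of a single overtaking. This can be tested in polynomial time (Theorem 1).

Several ingredients have antecedents. Shannon observed that a common divisor lets a uniform juggling pattern split into independent patterns [8]. Farey neighbors appear in the recoloring of circular colorings [9]. Combining configurations by pointwise minima and maxima is familiar from Aubry–Mather theory [10]. We also use routing by matchings [11] and block sorting [12].

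Section II gives the model and Section III reviews max-plus inequalities. Sections IV-A to IV-C treat general cyclic systems. Sections IV-D and IV-E derive the speed threshold and the transition time for legs.

## II. Modeling gait transitions

Consider a robot with $n\ge3$ identical legs that moves at constant speed $v>0$. Each foot has stroke $R$, so a stance lasts at most $S=R/v$. A swing lasts at least $F>0$, regardless of the length of the preceding stance.

As in [1], stability means that a prescribed number $g$ of feet, $1\le g\le n-1$, is always on the ground. Thus at most $r=n-g$ legs are in swing. A double-stance time can be included by adding it to $F$ and subtracting it from $S$. We take it to be zero when we express results in terms of $v$.

**Example 1.** Let $n=4$, $g=3$ and $F=1$. In the gait $\{1\}\prec\{2\}\prec\{3\}\prec\{4\}$ every stance lasts 3. If the scheduler of [1], with minimal stance time 3, switches to $\{1\}\prec\{3\}\prec\{4\}\prec\{2\}$, then leg 2 has a stance of length 6. The back-to-back swings $1234\,1324\,1342$ make the same change with stances of at most 4. Lemmas 6 and 9 show that no transition, however long, does better.

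We work in the following more general setting.

**Definition 1.** A *cyclic system* has $n\ge3$ processes and $m\ge2$ stages, indexed modulo $m$. Stage $s$ has a window $[a_s,b_s]$, where $0\le a_s<\infty$, $a_s\le b_s\le\infty$ and $\sum_s a_s>0$. The system also has a list of *capacities* $(s,s',h)$, given by integers with $0\le s<m$, $s<s'<s+m$ and $0\le h\le n$.

A *motion* consists of sequences $e_i:\mathbb Z\to\mathbb R$, $i=1,\dots,n$, with
$$a_k\le e_i(k+1)-e_i(k)\le b_k .$$
Process $i$ *visits* stage $k \bmod m$ during $[e_i(k),e_i(k+1))$. For each capacity and at every time, at most $h$ processes may be in the stages $s,\dots,s'-1$.

A lower bound on the occupancy of consecutive stages is a capacity on the remaining stages. The *legged system* has $m=2$. Stage 0 is the swing, with window $[F,\infty]$. Stage 1 is the stance, with window $[0,S]$. Its only capacity is $(0,1,r)$.

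Replacing $e_i(\cdot)$ by $e_i(\cdot+m)$ only renumbers the cycles of process $i$. Two motions *agree* on a time interval if, after such renumbering, the counters $\max\{k:e_i(k)\le t\}$ coincide there for every $i$. We write $\rho X$ for the motion $X$ with its processes relabeled by a permutation $\rho$.

**Definition 2.** A *transition of duration $T\ge0$* from $X$ to $Y$ is a motion that agrees with $X$ on $(-\infty,0]$ and with $Y$ on $[T,\infty)$. The system is *switchable* if every pair of motions has a transition. The *transition time* $T^*$ is the infimum of the durations that suffice for all pairs.

Motions need not be periodic, and the timing of the target is prescribed exactly. All constants implied by $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

## III. Max-plus inequalities

Write $x\oplus y=\max(x,y)$, $x\otimes y=x+y$ and $x\wedge y=\min(x,y)$. We use one standard fact.

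**Proposition 1** (see [13] and [5, Prop. 1]). *For a square max-plus matrix $A$, the inequality $A\otimes c\le c$ has a finite solution if and only if the precedence graph of $A$ has no circuit of positive weight. This can be tested with a cubic number of operations.*

Consider finitely many inequalities
$$x_{s'}(j+\kappa)\ge w\otimes x_s(j)\qquad\text{for all }j\in\mathbb Z,\tag{1}$$
in unknown sequences $x_0,\dots,x_{m-1}$. Each inequality is an arc $s\to s'$ with *weight* $w$ and *shift* $\kappa$. The solution set is convex. It is closed under $\oplus$ and $\wedge$, under adding a constant, and under shifting the index $j$.

A *wave of rate $\lambda$* is a solution of the form $x_s(j)=\lambda j+c_s$. By Proposition 1, one exists if and only if
$$w(\gamma)\le\lambda\,\kappa(\gamma)\tag{2}$$
for every elementary circuit $\gamma$. Then (2) holds for all closed walks.

The set $\Lambda$ of rates is therefore a closed interval. If $\Lambda=[\lambda_1,\lambda_2]$ is nonempty and bounded, then some elementary circuit has $\kappa>0$ and $w=\lambda_1\kappa$, and another has $\kappa<0$ and $w=\lambda_2\kappa$. We call them the *critical circuits*.

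## IV. Switching via max-plus modeling

### A. A parameterization of all motions

The state in [1] lists the events of each leg, so every gait needs its own matrix. We instead list all entries into a stage chronologically, whichever process makes them. One system of inequalities then covers all motions.

A *timetable* is an array $x_s(j)$, $s,j\in\mathbb Z$, with $x_{s+m}(j)=x_s(j+n)$ and
$$x_s(j)\le x_s(j+1),\qquad a_s\le x_{s+1}(j)-x_s(j)\le b_s,\qquad x_{s'}(j)\le x_s(j+h),\tag{3}$$
where the last inequality is imposed for each capacity. This is a system of type (1) whose shifts have absolute value at most $n$. We call $(s,j)$ an *event* and identify $(m,j)$ with $(0,j+n)$.

A bijection $\pi:\mathbb Z\to\mathbb Z$ is *balanced* if, for every $J$, the sets $\{j:j\le J<\pi(j)\}$ and $\{j:\pi(j)\le J<j\}$ have the same finite size. A *routing* of $x$ consists of balanced bijections $\pi_0,\dots,\pi_{m-1}$ with
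$$a_s\le x_{s+1}(\pi_s(j))-x_s(j)\le b_s .$$
It says that the process entering stage $s$ at event $(s,j)$ leaves at event $(s+1,\pi_s(j))$.

**Lemma 1.** *Every motion is described by a timetable with a routing, and every timetable with a routing describes a motion.*

*Proof.* For a bijection $\pi$ put
$$\varphi(J,J')=\#\{j\le J:\pi(j)>J'\}-\#\{j>J:\pi(j)\le J'\}.$$
If both sets are finite for one pair $(J,J')$, they are finite for all. Increasing $J$ by one adds one to $\varphi$, and increasing $J'$ by one subtracts one. Hence $\pi$ is balanced exactly when $\varphi(J,J')=J-J'$ for one pair, or equivalently for all pairs.

Given a motion, define
$$N_s(t)=\sum_i\max\{k:e_i(s+km)\le t\},\qquad x_s(j)=\min\{t:N_s(t)\ge j\}.$$
Then $N_{s+m}=N_s-n$, and $N_s(t)-N_{s'}(t)$ counts the processes in stages $s,\dots,s'-1$. The windows give $N_{s+1}(t+a_s)\le N_s(t)\le N_{s+1}(t+b_s)$. These relations yield (3).

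Order simultaneous events of each stage arbitrarily, and let $\pi_s$ match the two ends of each visit. Then $\varphi(N_s(t),N_{s+1}(t))$ counts the visits in progress at time $t$, so it equals $N_s(t)-N_{s+1}(t)$. Thus $\pi_s$ is balanced.

Conversely, a routing links the events into chains. Their dates tend to $\pm\infty$ because $\sum a_s>0$. Put $N_s(t)=\max\{j:x_s(j)\le t\}$. By balance, exactly $N_s(t)-N_{s+1}(t)$ chains are in stage $s$ at time $t$. Summing over $s$ shows that there are $n$ chains. They respect the windows, and the last inequality of (3) gives $N_s-N_{s'}\le h$. ∎

The identity maps always form a routing, which gives the *first-in first-out (FIFO) motion* of $x$. In it each process follows one *track*, consisting of the events whose index $j$ lies in a fixed residue class modulo $n$.

**Assumption A1.** The set $\Lambda$ of rates of (3) is nonempty and bounded.

Thus the system can run periodically, but not arbitrarily slowly. We assume A1 throughout Sections IV-A to IV-C. Write $\Lambda=[\lambda_1,\lambda_2]$, where $n\lambda_1\ge\sum a_s>0$, and set
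$$P=n\lambda_2,\qquad \eta=1-\lambda_1/\lambda_2,\qquad C=(m+4)P,\qquad K=2C+P .$$
We call $P$ the *stride time* and $\eta$ the *reserve*.

**Lemma 2.** *For every timetable, all $s,s'\in\{0,\dots,m\}$ and all $j\le j'$,*
$$\lambda_1(j'-j)-C\le x_{s'}(j')-x_s(j)\le\lambda_2(j'-j)+C .$$

*Proof.* Let $s_1,s_2$ be vertices of the two critical circuits. Their shifts have absolute value at most $mn$. Iterating the circuits and using monotonicity gives
$$x_{s_1}(j')-x_{s_1}(j)\ge\lambda_1(j'-j)-mP,\qquad x_{s_2}(j')-x_{s_2}(j)\le\lambda_2(j'-j)+mP .$$
Moreover $x_s(j)\le x_m(j)=x_0(j+n)\le x_{s'}(j+n)$ for all $s,s'\in\{0,\dots,m\}$. Hence
$$x_{s'}(j')-x_s(j)\le x_{s_2}(j'+n)-x_{s_2}(j-n)\le\lambda_2(j'-j)+(m+2)P .$$

If $j'-j\ge2n$, the lower bound follows from $x_{s'}(j')-x_s(j)\ge x_{s_1}(j'-n)-x_{s_1}(j+n)$. Otherwise, the upper bound for equal indices gives
$$x_{s'}(j')-x_s(j)\ge-(m+2)P\ge\lambda_1(j'-j)-C.\qquad∎$$

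### B. Joining two motions

**Lemma 3.** *Let $x,y$ be timetables, $N$ an integer and $D=y_0(N)-x_0(0)$. Suppose that*
$$\lambda_1N+K\le D\le\lambda_2N-K.\tag{4}$$
*Then there is a timetable $u$ such that, for $0\le s\le m$, we have $u_s(j)=x_s(j)$ when $j\le0$ and $u_s(j)=y_s(j)$ when $j\ge N$.*

*Proof.* We may assume $x_0(0)=0$. Lemma 2 and (4) give
$$\lambda_2j-C\le x_s(j)\le\lambda_1j+C\qquad(j\le0),$$
$$\lambda_1j+C+P\le y_s(j)\le\lambda_2j-C-P\qquad(j\ge N).$$
The offsets $c_0\le\dots\le c_m$ of a wave span at most $P$. So there is a wave $z$ of rate $\lambda_1$ with offsets in $[C,C+P]$, and a wave $z'$ of rate $\lambda_2$ with offsets in $[-C-P,-C]$.

Then $z'\le x\le z$ for $j\le0$, and $z\le y\le z'$ for $j\ge N$. The timetable
$$u=(x\oplus z')\wedge(y\oplus z)\tag{5}$$
has the required values. ∎

**Lemma 4.** *Let $\eta>0$ and $T_0=(6m+29)P/\eta$. For all motions $X,Y$ there is a transition of duration $T_0$ from $X$ to $\rho Y$, for some permutation $\rho$. If $X$ and $Y$ are FIFO motions whose processes occupy the tracks in the same cyclic order, one can take $\rho$ to be the identity.*

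*Proof.* Index the timetable of $X$ so that $x_0(-1)\le0<x_0(0)$. In the timetable of $Y$, let $N$ be the index with $y_m(N)<T_0\le y_m(N+1)$. By shifting the indices of $y$ and its routing, we can give $N$ any integer value without changing $D=y_0(N)-x_0(0)$.

Lemma 2 gives $D\ge T_0-2(C+P)$, so $\eta D\ge2K+P$. Condition (4) says that $N$ lies in $[(D+K)/\lambda_2,(D-K)/\lambda_1]$. This interval has length at least $(\eta D-2K)/\lambda_1\ge n$. We can therefore choose $N$ in any residue class modulo $n$ and obtain $u$ from Lemma 3.

We now route each stage $s$ of $u$. On the indices $j\le0$, keep those pairs of the routing $\pi_s$ of $X$ whose two indices are at most 0. By balance, the numbers of unmatched entries and exits are equal. Match them arbitrarily. If entry $j$ is matched to exit $k$, then $\pi_s(j)>0$ and $\pi_s^{-1}(k)>0$, so
$$a_s\le x_{s+1}(k)-x_s(\pi_s^{-1}(k))\le x_{s+1}(k)-x_s(j)\le x_{s+1}(\pi_s(j))-x_s(j)\le b_s .$$
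Treat the indices $j\ge N$ in the same way, using the routing of $Y$. Again each new duration lies between two old ones. Use the identity for $0<j<N$. The resulting bijection preserves $\{j\le0\}$, so it is balanced.

All events up to time 0, and all visits that end by then, are those of $X$. All events from time $T_0$ on, and all visits that begin from then on, are those of $Y$. Lemma 1 now gives the transition.

In the FIFO case the new motion is FIFO too. Changing $N$ by one rotates the tracks of $Y$ by one, so a suitable residue of $N$ makes $\rho$ the identity. ∎

It remains to correct the permutation $\rho$. A *shuffle of duration $T_1$* is a motion $M$, with no visit longer than $C$, that has a transition of duration $T_1$ to $\rho M$ for every $\rho$.

**Lemma 5.** *If $\eta>0$ and a shuffle of duration $T_1$ exists, then $T^*\le T_1+2T_0+2C$.*

*Proof.* Delay the shuffle by $T_0+C$ and call it $M$. Put $t_1=T_0+C+T_1$. Lemma 4 gives a motion that agrees with $X$ until time 0 and with some $\rho M$ from $T_0$ on. After relabeling, it also gives a motion that agrees with some $\rho'M$ until $t_1+C$ and with $Y$ from $t_1+C+T_0$ on. The shuffle supplies a motion that agrees with $\rho M$ until $T_0+C$ and with $\rho'M$ from $t_1$ on.

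Concatenate the three along the overlaps $[T_0,T_0+C]$ and $[t_1,t_1+C]$. A visit in progress at the start of an overlap ends within it. So every visit of the concatenation is a visit of one of the three motions, and the concatenation is a motion. ∎

### C. Overtaking

A timetable has an *overtaking* at $(s,J)$, where $0\le s<m$, if
$$x_{s+1}(J)-x_s(J+1)\ge a_s\qquad\text{and}\qquad x_{s+1}(J+1)-x_s(J)\le b_s.\tag{6}$$
Equivalently, the transposition of $J$ and $J+1$ is an admissible choice of $\pi_s$.

**Lemma 6.** *If no timetable has an overtaking, then every motion is FIFO. Its processes enter stage 0 at distinct times and in one fixed cyclic order.*

*Proof.* Suppose some $\pi_s$ is not the identity. By balance there are $J,j,j'$ with $j\le J<\pi_s(j)$ and $\pi_s(j')\le J<j'$. Then
$$x_{s+1}(J)-x_s(J+1)\ge x_{s+1}(\pi_s(j'))-x_s(j')\ge a_s,$$
$$x_{s+1}(J+1)-x_s(J)\le x_{s+1}(\pi_s(j))-x_s(j)\le b_s,$$
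which is (6). A tie $x_0(J)=x_0(J+1)$ also implies (6), by (3). ∎

**Lemma 7.** *(a) If $\eta>0$ and some timetable has an overtaking, there is a shuffle of duration $O(mn^2P/\eta)$.*

*(b) Suppose that a wave of rate $\lambda$ satisfies $a_s+d\lambda\le c_{s+1}-c_s\le b_s-d\lambda$ for some stage $s$ and some integer $d\ge1$. Then there is a shuffle of duration $O((n/d+m)P)$.*

*Proof.* In both cases the shuffle is a FIFO motion, whose visits last at most $C$ by Lemma 2. Rerouting a stage by a permutation of at most $n$ consecutive indices permutes the processes on the corresponding tracks. Reroutings on successive disjoint blocks of indices compose. If they span $L$ indices in total, they take time at most $\lambda_2L+C$.

(a) Let $x$ have an overtaking in stage $s$. We build a timetable with overtakings in stage $s$ at indices $J_1<J_2<\cdots$. Suppose the first $k$ have been placed. Choose an integer $N$ in $[2K/(\eta\lambda_2),\,2K/(\eta\lambda_2)+n]$. Shift a copy of $x$ so that its overtaking is at $J_{k+1}=J_k+1+N$.

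Apply Lemma 3 with $J_k+1$ as the origin of the indices, translating the copy in time so that $D=\lambda_1N+K$. Then (4) holds. The resulting timetable keeps the first $k$ overtakings and gains another. The residue of $J_{k+1}$ modulo $n$ can be prescribed.

Prescribe the sequence of residues $1,2,\dots,n-1$, repeated $n-1$ times. By bubble sort, every permutation is obtained by carrying out a subset of these overtakings. They span $O(mn^2P/(\eta\lambda_2))$ indices.

(b) Here $d\le n$, and any permutation of a finite block that moves each index by at most $d$ is admissible in stage $s$. We use the following result of [12]. An array cut into $k$ equal blocks is sorted by first sorting each block and then performing $k$ rounds that merge, alternately, the odd and the even pairs of adjacent blocks.

Take blocks of size $\lceil d/2\rceil$, and pad the last block with large dummy entries, which never move. It follows that every permutation of $\{1,\dots,n\}$ is a product of $O(n/d)$ permutations that move each element by at most $d$. Carry these out on successive blocks of $n$ indices. ∎

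The next lemma uses a pumping argument for periodic graphs, as does the consistency test of [6].

**Lemma 8.** *For rational data, the existence of a timetable with an overtaking can be decided in time polynomial in $n$, $m$ and the length of the data.*

*Proof.* Fix $s$, and take $J=0$ by shift invariance. Unfold (1) into a graph on $\{0,\dots,m-1\}\times\mathbb Z$, and add the arcs expressing (6), of which there are at most two.

The enlarged system is solvable if and only if this graph has no closed walk of positive weight. Necessity is clear. For sufficiency, fix a wave $z$. Assign to each vertex $\xi$ the supremum, over all paths from any vertex $\xi'$ to $\xi$, of $z(\xi')$ plus the weight of the path. It suffices to consider simple paths. Since $z$ satisfies all the original inequalities, the supremum is finite, and it solves the enlarged system.

Call $\lfloor j/n\rfloor$ the *level* of a vertex $(s',j)$, and $(s',j\bmod n)$ its *type*. An arc changes the level by at most one. The added arcs lie in levels 0 and 1.

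Take a positive closed walk with the fewest arcs. It must use an added arc. Suppose it has a vertex $\xi$ at a level $H>(mn)^2+1$. For each level $2,\dots,H$, record the types of the last vertex at that level up to $\xi$ and of the first one from $\xi$ on. Two levels $h<h'$ have the same record.

Delete the ascent from $h$ to $h'$ and the descent from $h'$ to $h$, and translate the part between them down by $h'-h$ levels. The deleted parts project to closed walks of (1) with opposite shifts. By (2) their total weight is at most zero. We obtain a shorter positive closed walk, a contradiction.

The same argument bounds the levels from below. It is therefore enough to apply Proposition 1 to a graph with $O((mn)^3)$ vertices. ∎

**Theorem 1.** *Consider a cyclic system that satisfies A1.*

1. *It is switchable if and only if $\eta>0$ and some timetable has an overtaking. In that case $T^*=O(mn^2P/\eta)$.*
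2. *If $\eta>0$ and it is not switchable, then the motions fall into exactly $(n-1)!$ classes, one for each cyclic order of the processes. A transition exists exactly between motions of the same class.*
3. *If $\eta\ge2m/n$, then it is switchable and $T^*=O(mP/\eta)$.*
4. *For rational data, switchability is decidable in time polynomial in $n$, $m$ and the length of the data.*

*Proof.* If $\eta>0$ and an overtaking exists, Lemmas 5 and 7(a) give switchability and the bound.

Suppose no overtaking exists. A transition is itself a motion, so by Lemma 6 it preserves the cyclic order. All $(n-1)!\ge2$ cyclic orders occur, as relabelings of a wave. So the system is not switchable. When $\eta>0$, Lemma 4 joins any two motions with the same order.

Suppose $\eta=0$, and let $z$ be a wave of the unique rate $\lambda$. Consider a transition between the FIFO motions of $z$ and $z+\lambda/2$. Its timetable $u$ can be indexed so that $u-z=0$ for very negative $j$. Then $u-z=(N+\frac12)\lambda$ for large $j$, where the integer $N$ is the same for all stages because the stage occupancies agree with those of the target.

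Along a critical circuit, $u-z$ cannot decrease. Iterating the circuit with positive shift gives $N+\frac12\ge0$. Iterating the other gives $N+\frac12\le0$. This is impossible, which completes parts 1 and 2.

For part 3, take waves of rates $\lambda_1$ and $\lambda_2$. The sums of their stage durations differ by $\eta P$, so some stage duration differs by at least $\eta P/m$. The average of the two waves satisfies the hypothesis of Lemma 7(b) with $d=\lfloor\eta n/(2m)\rfloor\ge\eta n/(4m)$. Now apply Lemma 5.

For part 4, compute $\Lambda$ by linear programming and apply Lemma 8. ∎

### D. The speed threshold for legged locomotion

We return to the legged system. Its capacity reads $x_1(j)\le x_0(j+r)$. Together with the windows, it gives
$$x_1(j+r)\ge x_1(j)+F,\qquad x_1(j+g)\le x_1(j)+S.\tag{7}$$
Hence $gF\le x_1(rg)-x_1(0)\le rS$ for every timetable, and every rate lies in $[F/r,S/g]$. Conversely, $x_0(j)=\lambda j$, $x_1(j)=\lambda(j+r)$ is a wave for each $\lambda$ in that interval.

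So motions exist exactly when $v\le v_{\max}=rR/(gF)$, which we assume from now on. Then A1 holds, and
$$\lambda_1=F/r,\qquad P=nS/g,\qquad\eta=1-v/v_{\max}.$$
The stride time $P$ is the period of the wave that uses full strokes and keeps exactly $g$ feet down. We also put
$$Q=F+S\le P,\qquad\beta=S/Q,\qquad\sigma=\beta n-g=\eta rS/Q .$$
Here $\beta$ is the largest duty factor of a leg, and $\sigma$ measures the spare support.

When $\gcd(n,g)=1$, let $\mu,\nu$ be the unique integers with
$$\mu r-\nu g=1,\qquad1\le\nu\le r .$$
Since $\mu n-(\mu+\nu)g=1$, the fraction $\mu/(\mu+\nu)$ is an upper Farey neighbor of $g/n$.

**Condition A2.** Either $\gcd(n,g)>1$ and $v<v_{\max}$, or $\gcd(n,g)=1$ and
$$v\le\frac{\nu g}{\nu g+1}\,v_{\max}.\tag{8}$$

Inequality (8) is equivalent to $\mu F\le\nu S$, and also to $\beta\ge\mu/(\mu+\nu)$.

**Lemma 9.** *If $\gcd(n,g)=1$ and some timetable has an overtaking, then (8) holds.*

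*Proof.* Take $J=0$. An overtaking in swing gives $x_1(0)\ge x_0(1)+F\ge x_1(1-r)+F$. Since $(\mu-1)r=(1-r)+\nu g$, the inequalities (7) yield
$$\mu F\le x_1((\mu-1)r)-x_1(1-r)\le\nu S .$$
An overtaking in stance gives $x_1(g+1)\le x_0(n+1)=x_2(1)\le x_1(0)+S$. Since $\mu r=\nu g+1$, the inequalities (7) yield
$$\mu F\le x_1(\mu r)-x_1(0)\le\nu S.\qquad∎$$

For the converse we divide the legs into two teams that step at different frequencies. Whenever two legs from different teams are in phase, they may trade roles.

**Lemma 10.** *Under A2 there is a shuffle of duration $O(P/\eta)$.*

*Proof.* First let $r=1$, so that (8) reads $S\ge nF$. The wave of rate $F$ has stance time $gF$. Lemma 7(b) applies to the stance with $d=\min(g,\lfloor S/F\rfloor-g)\ge1$. We have
$$\eta=\frac{S/F-g}{S/F}\le\frac{2(\lfloor S/F\rfloor-g)}{n}\qquad\text{and}\qquad \eta\le1\le \frac{2g}{n}.$$
Thus $n/d\le2/\eta$, as required. Now let $r\ge2$.

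*i) Choice of teams.* A *split* consists of positive integers $n_1+n_2=n$ and nonnegative integers $g_1+g_2=g$ with $\sigma_i=\beta n_i-g_i\ge0$. Note that $\sigma_1+\sigma_2=\sigma>0$.

A split exists. If $d=\gcd(n,g)>1$, take $(n_1,g_1)=(n/d,g/d)$. Otherwise $\nu\le r-1$ and $\mu\le g$, and we take $(n_1,g_1)=(\mu+\nu,\mu)$. Then $g_2/n_2<g/n<g_1/n_1\le\beta$.

Among the splits with $n_1\le n_2$, choose one with $n_1$ maximal. We claim that
$$n_1\ge n/3\qquad\text{or}\qquad\sigma_1>\sigma/2.\tag{9}$$
Otherwise consider the sizes $2n_1$ and $n-2n_1$, with quotas $\min(2g_1,g)$ and $\max(g-2g_1,0)$. These form a split, because $\beta(n-2n_1)-(g-2g_1)=\sigma-2\sigma_1\ge0$. Both sizes exceed $n_1$, a contradiction.

*ii) Choice of frequencies.* Put
$$I_i=\Big[\frac{g_i}{n_iS},\ \frac{n_i-g_i}{n_iF}\Big].$$
This interval lies in $[0,1/F]$, contains $1/Q$, and has length $(\sigma_i/\sigma)\,\eta/(n_i\lambda_1)$.

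Given $f\in I_i$ with $0<f<1/F$, let the legs of team $i$ lift off in turn at intervals $1/(n_if)$. Let each swing last $\max(F,1/f-S)$. Each stance then has length in $(0,S]$. Each swing lasts at most $(n_i-g_i)/(n_if)$, so the team always has at least $g_i$ feet down. Any two such frequencies therefore define a motion of the robot.

We next show that
$$\max(|I_1|,|I_2|)\ge\frac{n_2}{n_1}\cdot\frac{\eta}{2n\lambda_1}\ge\frac{n_2}{n_1}\cdot\frac{\eta}{2P}.$$
In the first case of (9), use $n_2/n_1\le2$ and $\max_i\sigma_i/n_i\ge\sigma/n$. In the second, use $|I_1|\ge\eta/(2n_1\lambda_1)$.

Run the team with the longer interval at the midpoint between $1/Q$ and the farther endpoint of its interval. Run the other team at $1/Q$. Call this motion $M$. Both frequencies are at least $1/(2Q)$, so no visit is longer than $2Q\le C$. They differ by
$$\Delta\ge\frac{n_2}{n_1}\cdot\frac{\eta}{8P}.$$

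*iii) Trading roles.* Give each leg of $M$ a continuous phase that is an even integer at lift-off and increases linearly by one over each swing and each stance. Its slope is at most $1/F$ in swing and at least $1/S$ in stance.

Over a time $L$, a phase of frequency $f$ increases by an amount that differs from $2fL$ by less than 2. Divide time into rounds of length $3/\Delta$. During a round, the difference of two phases from different teams changes by more than 2. So at some instant inside the round they agree modulo 2.

At that instant the two legs following these phases may trade them. Each leg still has a continuous phase modulo 2 that obeys the slope bounds. Its swings therefore last at least $F$ and its stances at most $S$. The number of feet on the ground is unchanged. Hence any set of disjoint trades between the teams can be made in one round.

*iv) Routing.* This step follows [11]. Every permutation is a product of two involutions. For one involution, the transpositions between the teams take one round. A transposition inside a team takes three rounds with a helper $h$ from the other team, since $(i\,j)=(i\,h)(j\,h)(i\,h)$.

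With distinct helpers, all transpositions inside team 1 take three rounds. Those inside team 2 take at most $3\lceil n_2/(2n_1)\rceil$ rounds. Every permutation thus takes at most $14+3n_2/n_1\le17n_2/n_1$ rounds, that is, time at most $408P/\eta$. ∎

**Theorem 2.** *For the legged system with $n\ge3$, $1\le g\le n-1$ and $0<v\le v_{\max}$, the following are equivalent.*

1. *The system is switchable.*
2. *Condition A2 holds.*
3. *There is a periodic motion in which two legs take different numbers of steps per period.*

*If $\gcd(n,g)=1$ and (8) fails, then in every motion the legs lift off one at a time, in a cyclic order that never changes.*

*Proof.* Lemmas 5 and 10 show that 2 implies 1. Theorem 1 and Lemma 9 show that 1 implies 2. The last assertion follows from Lemmas 6 and 9.

Assume A2. If $r\ge2$, run the two teams of Lemma 10 at distinct frequencies with rational ratio. If $r=1$, repeat a list of $n+1$ back-to-back swings in which one leg occurs twice and every other leg once. Its stances last at most $nF\le S$. This proves 3.

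Assume A2 fails. If $v<v_{\max}$, the cyclic order is fixed, so 3 fails. If $v=v_{\max}$, then $\beta=g/n$. In a periodic motion each leg is on the ground for at most a fraction $\beta$ of the time, and the support constraint forces equality for every leg. All swings then last $F$ and all stances last $S$, so 3 fails again. ∎

Some values are listed below.

| $(n,g)$ | Switchable exactly when |
|---|---|
| $(4,2)$, $(6,3)$, $(6,4)$, $(8,4)$, $(8,6)$ | $v<v_{\max}$ |
| $(4,3)$, $(5,3)$ | $v\le\frac34v_{\max}$ |
| $(6,5)$, $(8,5)$ | $v\le\frac56v_{\max}$ |
| $(8,3)$ | $v\le\frac9{10}v_{\max}$ |

When two legs may be in the air together, the threshold does not rely on short stances. It is unchanged even if every foot must always use its full stroke.

**Corollary 1.** *Let $r\ge2$ and $v\le v_{\max}$, and replace the stance window by $[a_1,S]$ for any $0\le a_1\le S$. The resulting system is switchable if and only if A2 holds.*

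*Proof.* Waves with stance time exactly $S$ exist for all rates in $[Q/n,S/g]$, and all rates lie in $[F/r,S/g]$. So A1 holds, and the reserve is positive exactly when $v<v_{\max}$. An overtaking of the new system is also one of the original system. Theorem 1 and Lemma 9 therefore give necessity.

Under A2, some team in Lemma 10 has $\sigma_i>0$, so it can run at a positive frequency below $1/Q$. Run the other team at $1/Q$. All stances then last exactly $S$, and the lift-offs have no fixed cyclic order. By Lemma 6 an overtaking exists, and Theorem 1 applies. ∎

### E. Transition time

The lower bound comes from a conservation law. Shifting the phase of a leg costs time on the ground, and spare ground time accumulates only at rate $\sigma$.

Let $X$ be the motion in which leg $i$ lifts off at the times $iQ/n+Q\mathbb Z$, with swings of length $F$ and stances of length $S$. Define $Y_c$ in the same way, with lift-offs at $c-iQ/n+Q\mathbb Z$. Both are motions, because $F\le rQ/n$.

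**Lemma 11.** *Let $\eta>0$. For every real $c$, every transition from $X$ to $Y_c$ has duration at least $\big(\frac1{6\eta}-\frac12\big)P$.*

*Proof.* Increase the duration by less than $Q/n\le P/3$, to a value $T$ with $T-c\in(Q/n)\mathbb Z$. Let $\alpha_i$ be the last lift-off of leg $i$ at or before 0, and $\omega_i$ its first lift-off after $T$. Put $L_i=\omega_i-\alpha_i$ and
$$E_i=\int_{\alpha_i}^{\omega_i}\big(\beta-\mathbf 1[\text{leg }i\text{ is in stance at }t]\big)\,dt .$$

The pieces $[\alpha_i,0]$ are initial parts of a cycle with swing $F$ and stance $S$, of lengths $kQ/n$ for $k=0,\dots,n-1$. The pieces $[T,\omega_i]$ are final parts of such a cycle, of lengths $Q-kQ/n$. Together they form $n$ complete cycles, each with integral $\beta Q-S=0$. At least $g$ feet are down throughout $[0,T]$, so
$$\sum_iE_i\le\sigma T.\tag{10}$$

Suppose leg $i$ makes $k_i$ cycles between $\alpha_i$ and $\omega_i$. Its total stance time is at most $\min(k_iS,\,L_i-k_iF)$. Therefore
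$$E_i\ge\max\big(\beta(L_i-k_iQ),\,(1-\beta)(k_iQ-L_i)\big)\ge\beta(1-\beta)\operatorname{dist}(L_i,Q\mathbb Z).$$

Now $L_i\equiv c-2iQ/n\pmod Q$. There is an integer $h$ with $2h/n\in[\frac13,\frac23]$: take $h=1$ for $3\le n\le6$, and note that for larger $n$ the step $2/n$ is below $\frac13$. With indices taken modulo $n$, the distances of $L_i$ and $L_{i+h}$ to $Q\mathbb Z$ sum to at least $Q/3$. Summing over $i$ and using (10) gives
$$\frac{\eta rS}{Q}\,T\ge\beta(1-\beta)\frac{nQ}{6}=\frac{nFS}{6Q}.$$
Since $nF/r=(1-\eta)P$, we get $T\ge(1-\eta)P/(6\eta)$. Subtracting $P/3$ proves the claim. ∎

**Theorem 3.** *There is an absolute constant $c_0$ such that the legged system, for all $n\ge3$, all $1\le g\le n-1$ and every speed satisfying A2, has*
$$\frac16\cdot\frac{v_{\max}}{v_{\max}-v}-\frac12\ \le\ \frac{T^*}{P}\ \le\ c_0\,\frac{v_{\max}}{v_{\max}-v}.$$
*In particular, $1+T^*/P=\Theta(v_{\max}/(v_{\max}-v))$. The lower bound holds already for two periodic gaits, even if the target may be shifted freely in time.*

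*Proof.* The upper bound follows from Lemmas 5 and 10 with $m=2$. The lower bound is Lemma 11. ∎

**Example 2.** Let $n=4$, $g=2$, $F=9$ and $S=10$, so that $v=0.9\,v_{\max}$ and $P=20$. Start in the trot $\{1,4\}\prec\{2,3\}$, with swings and stances of length 10. Let the team $\{3,4\}$ make ten half-cycles of length 9 while the team $\{1,2\}$ makes nine of length 10. After 4.5 strides the gait is $\{1,3\}\prec\{2,4\}$.

These transitions can be executed by a time-varying max-plus linear system. At most $r$ planned swings overlap at any time, so the swings can be divided into $r$ sequences of disjoint intervals. Let each lift-off wait for its planned date, for the previous touchdown of its own leg, and for the previous touchdown in its sequence. Let each touchdown follow its lift-off by the planned swing time. This reproduces the plan, and it keeps $g$ feet on the ground under arbitrary delays. The stance bound is guaranteed only in the absence of delays.

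## V. Conclusions

Numbering events chronologically turns all motions of identical cyclic processes into routings of the solutions of one system of max-plus inequalities. When the cycle times form a bounded interval of positive length, there are only two possibilities. Either a single overtaking is feasible and every motion can be reached from every other, or the cyclic order of the processes is the complete invariant.

For legs, the boundary between these cases depends on the arithmetic of $n$ and $g$. Where switching is possible, the worst-case number of strides is of order $v_{\max}/(v_{\max}-v)$, whatever the number of legs. The two-step recovery of [1] thus has no counterpart at constant speed that holds uniformly up to the top speed.

The constant in the upper bound has not been optimized, and Theorem 3 assumes no minimal stance time. The model counts supporting feet without examining their positions. Unequal legs and constraints on the support polygon break the symmetry used in Lemma 1, and we leave these cases open.
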